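# The Limits of the Sequence of Differences Method for Estimating the Service Time Distribution in Infinite-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "sequence of differences" estimator of the service time distribution $G$ is studied for the discrete-time $GI/G/\infty$ queue with square-integrable batches and for the continuous-time $M/G/\infty$ queue. Let $c\in(0,1)$ be the probability of no arrival in one unit of time. The estimator satisfies a functional central limit theorem in the supremum norm if and only if $\sum_k\exp\{-\varepsilon c^k/(1-G(k))\}<\infty$ for all $\varepsilon>0$. In particular, the theorem stated by Schweer and Wichelhaus fails even for some geometric service times. The exact order of the uniform error is determined for every $G$ with unbounded support, and it is logarithmic for polynomial tails. In discrete time, over any nontrivial class given by a summable tail bound, no estimator based on the arrivals and the histogram of differences has a better worst-case order. Under a polynomial tail bound, a polynomial rate from $n$ time slots requires a joint histogram of order $\log n$ successive differences, and this order suffices.

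## 1. Introduction and Statement of the Results

An observer who sees customers enter and leave an infinite-server queue, but cannot tell them apart, can still recover the service time distribution. Brown [4] did so for the $M/G/\infty$ queue by measuring the distance from each departure to the preceding arrival. He proved consistency and left weak convergence open. Blanghaps, Nov and Weiss [2] used the $r$-th preceding arrival instead, and Edelmann and Wichelhaus [7] carried the method over to discrete time. For the discrete-time estimator, Schweer and Wichelhaus [13] stated a functional central limit theorem under the conditions of square-integrable batches and $\sum_k\sqrt{1-G(k)}<\infty$. Estimators of a different kind, based on covariances, are studied in [3, 8, 9].

This article determines how much the difference method can deliver. We treat two models, both running since the infinite past. In each, $A(t)$ is the number of arrivals in the slot $(t-1,t]$, $t\in\mathbb Z$. We put $\lambda=\mathbb E[A(0)]<\infty$ and $c=\mathbb P(A(0)=0)$, and we assume $0<c<1$.

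* **Model (D).** I.i.d. batches arrive at integer times, and $G$ is concentrated on $\mathbb N=\{1,2,\dots\}$. Here $\mathbb T=\mathbb N_0$ and $\hat c_n=\frac1n\sum_{t=1}^n\mathbf 1_{\{A(t)=0\}}$.
* **Model (C).** Arrivals form a Poisson process on $\mathbb R$, and $G$ is concentrated on $(0,\infty)$. Here $\mathbb T=[0,\infty)$ and $\hat c_n=\exp(-\frac1n\sum_{t=1}^nA(t))$.

Customer $i$ arrives at $\tau_i$ and leaves at $\tau_i+S_i$. The $S_i$ are i.i.d. with cdf $G$, independent of the arrivals, and need not have a finite mean. Write $\bar G=1-G$. Let $Z(t)$ be the distance from $t$ to the last arrival strictly before $t$, and put
$$N_n(x)=\#\{i:\ \tau_i+S_i\in(0,n],\ Z(\tau_i+S_i)>x\},\qquad x\in\mathbb T.$$
The inequality $Z(\tau_i+S_i)>x$ means that $S_i>x$ and that nobody arrives in $[\tau_i+S_i-x,\tau_i+S_i)$. This gives the relation of [4, 7],
$$\mathbb E[N_n(x)]=\lambda n(1-H(x)),\qquad H(x):=1-c^x\bar G(x).\tag{1}$$
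The estimators are
$$\widehat H_n(x)=1-\frac{N_n(x)}{N_n(0)},\qquad \widehat G_n(x)=1-\hat c_n^{-x}\bigl(1-\widehat H_n(x)\bigr),$$
both set equal to $1$ if $\hat c_nN_n(0)=0$. In (D) this is the estimator of [13]. In (C) it is Brown's estimator for a fixed observation window.

We write $\|\cdot\|$ for the norm of $\ell^\infty(\mathbb T)$. In (D), weak convergence of our processes to a tight limit in this space is the same as weak convergence in $c_0$.

**Theorem 1.1.** *Let $G$ be arbitrary. In a) and b), consider either model and assume $\mathbb E[A(0)^2]<\infty$.*

*a) The process $\sqrt n(\widehat H_n-H)$ converges weakly in $\ell^\infty(\mathbb T)$, and $\sqrt n(\widehat G_n-G)$ converges weakly in $\ell^\infty(\mathbb T\cap[0,l])$ for every $l<\infty$. The limits are tight centered Gaussian processes.*

*b) The process $\sqrt n(\widehat G_n-G)$ converges weakly in $\ell^\infty(\mathbb T)$ to a tight, necessarily Gaussian, limit if and only if*
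$$\sum_{k=0}^\infty\exp\Bigl(-\frac{\varepsilon c^k}{\bar G(k)}\Bigr)<\infty\quad\text{for all }\varepsilon>0.\tag{2}$$
*Terms with $\bar G(k)=0$ are read as $0$.*

*c) In (D), if $\mathbb E[A(0)^2]=\infty$ and $G(1)<1$, then $\sqrt n\,|\widehat G_n(1)-G(1)|\to\infty$ in probability.*

Thus the moment condition of [13] on the batches cannot be weakened. Its tail condition is superfluous for $\widehat H_n$ and insufficient for $\widehat G_n$, so Theorem 1.1 of [13] is false as stated. The gap is in the delta method step [13, Lemma 4.3]: the proposed derivative multiplies the $k$-th coordinate by $c^{-k}$, which is not a bounded operation on $c_0$.

To describe the true size of the error, put
$$v_k=c^{-k}\bar G(k),\qquad \mu_k=nc^k\bar G(k),\qquad k_n=\min\{k\in\mathbb N_0:\mu_k<1\}.$$
For integers $0\le l<k_n$, let
$$\Lambda_{n,l}=\max_{\emptyset\ne J\subset\{l,\dots,k_n-1\}}\ \log(1+|J|)\min_{k\in J}v_k,\qquad \rho_n(G)=\sqrt{\Lambda_{n,0}/n}.$$

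**Theorem 1.2.** *In either model, let $\mathbb E[A(0)^2]<\infty$. Then*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \sup_G\ \mathbb P_G\bigl(\|\widehat G_n-G\|>R\rho_n(G)\bigr)=0.$$
*For every $G$ with unbounded support,*
$$\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\mathbb P_G\bigl(\|\widehat G_n-G\|\le\kappa\rho_n(G)\bigr)=0.$$

The table lists some examples. In its last two rows, $v_k$ eventually grows geometrically and $\mu_{k_n}\asymp1$, so that $\rho_n(G)\asymp\bar G(k_n)$.

| $\bar G(k)$ | order of $\rho_n(G)$ | condition (2) |
|---|---|---|
| $q^k$, $q<c$ | $n^{-1/2}$ | holds |
| $c^k/\log(e+k)$ | $n^{-1/2}$ | fails |
| $c^k$ | $(n^{-1}\log\log n)^{1/2}$ | fails |
| $q^k$, $c<q<1$ | $n^{-\log q/\log(cq)}$ | fails |
| $(1+k)^{-p}$, $p>0$ | $(\log n)^{-p}$ | fails |

All of these satisfy the tail condition of [13], the last one if $p>2$. For the $M/M/\infty$ queue with service rate $\nu$, the functional central limit theorem holds exactly when $\lambda<\nu$. For $\lambda>\nu$, the error has order $n^{-\nu/(\lambda+\nu)}$.

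One might hope to remove the loss by truncating, smoothing or monotonizing $\widehat G_n$. The next result rules out all such repairs in the minimax sense. For a cdf $F$ on $\mathbb N$, let $\mathcal C(F)=\{G:\bar G\le\bar F\}$.

**Theorem 1.3.** *In (D), let $\mathbb E[A(0)^2]<\infty$, and let $F$ have finite mean and $F(1)<1$. There is $\kappa>0$ such that, for all large $n$,*
$$\inf_{T_n}\ \sup_{G\in\mathcal C(F)}\mathbb P_G\bigl(\|T_n-G\|\ge\kappa\rho_n(F)\bigr)\ge\frac13.$$
*The infimum is over all estimators based on $(A(t))_{t\in\mathbb Z}$ and $(N_n(x))_{x\in\mathbb N_0}$. They may depend on $F$ and on the law of $A(0)$.*

Since $\rho_n(G)\le\rho_n(F)$ on $\mathcal C(F)$, Theorem 1.2 shows that $\widehat G_n$ attains this order for all such $F$ simultaneously.

Finally, one may look further back, in the spirit of [2]. In (D), let $D(t)$ be the number of departures at $t$, and let $Z^j(t)$ be the distance from $t$ to the $j$-th most recent nonempty slot before $t$. Put $\mathbf Z(t)=(Z^1(t),\dots,Z^r(t))$ and consider the joint histogram
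$$N_n^r(z)=\sum_{t=1}^nD(t)\mathbf 1_{\{\mathbf Z(t)=z\}},\qquad z\in\mathbb N^r.$$

**Theorem 1.4.** *In (D), let $\mathbb E[A(0)^2]<\infty$ and $\bar F(k)=(1+k)^{-p}$ with $p>0$. Consider estimators $T_n$ based on $(A(t))_{t\in\mathbb Z}$ and $N_n^r$, where $r=r_n$. They may depend on $p$ and on the law of $A(0)$.*

*a) If $r=o(\log n)$, there are $\varepsilon_n=n^{-o(1)}$ such that*
$$\liminf_{n\to\infty}\ \inf_{T_n}\sup_{G\in\mathcal C(F)}\mathbb P_G(\|T_n-G\|\ge\varepsilon_n)\ge\frac12.$$
*For fixed $r$, one can take $\varepsilon_n\asymp(\log n)^{-\max(p,2r+2)}$.*

*b) Let $c_*=\max(c,1-c)$. If $r\ge3\log n/\log(1/c_*)$, some $T_n$ satisfies $\|T_n-G\|=O_P(n^{-p/(2p+2)})$ uniformly over $\mathcal C(F)$.*

Both (2) and $\Lambda_{n,l}$ have counterparts for independent data. Condition (2) is the classical criterion for independent centered Gaussian variables with variances $v_k$ to tend to zero [14], and it resembles the Chibisov–O'Reilly condition for weighted empirical processes [11]. A functional of the same form as $\Lambda_{n,l}$ appears in the local Glivenko–Cantelli theorem of Cohen and Kontorovich [5]. The differences in a queue are dependent, however. Whereas [13] conditions on the past, we condition on the entire arrival process, which avoids any moment assumption on $G$.

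Section 2 contains the basic inequalities. Theorem 1.2 is proved in Section 3 and Theorem 1.1 in Section 4. Section 5 treats arbitrary estimators.

## 2. Preliminaries

### 2.1. Notation

Except in Section 4.3, we assume $\mathbb E[A(0)^2]<\infty$. Constants $C$ depend only on the arrival law. Let $\mathcal A$ be the $\sigma$-algebra of the arrival process, and put
$$B(t)=\mathbf 1_{\{A(t)>0\}},\qquad M_n(x)=\mathbb E[N_n(x)\mid\mathcal A],\qquad U_k=N_n(k)-N_n(k+1).$$
For $y\in\mathbb N_0$, the versions of $N_n$ and $M_n$ that count only customers with $S_i>y$ are denoted by $N_n^{>y}$ and $M_n^{>y}$. Thus $N_n^{>0}=N_n$.

With $Y_i=Z(\tau_i+S_i)\mathbf 1_{\{\tau_i+S_i\in(0,n]\}}$, we have $N_n(x)=\sum_i\mathbf 1_{\{Y_i>x\}}$. Given $\mathcal A$, the $Y_i$ are independent, and $Y_i\le S_i$.

Note that $\mu_k=nc^{2k}v_k$, $\mu_{k+1}\le c\mu_k$ and $v_{k+1}\le v_k/c$. Consequently,
$$\mu_k\ge c^{-(k_n-1-k)}\quad(k<k_n),\qquad \bar G(k_n)=\sqrt{\frac{v_{k_n}\mu_{k_n}}n}\le\sqrt{\frac{v_{k_n-1}}{cn}}.\tag{3}$$

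For symmetrization, entropy bounds and weak convergence in $\ell^\infty$ we refer to [15].

### 2.2. Preliminary Results

If $\zeta_t$ are independent, nonnegative, nonincreasing, right-continuous processes on $[k,k+1)$, then
$$\mathbb E\sup_x\Bigl|\sum_t(\zeta_t(x)-\mathbb E\zeta_t(x))\Bigr|^2\le C\sum_t\mathbb E[\zeta_t(k)^2].\tag{4}$$
Indeed, $u(x)=\sum_t\zeta_t(k)\zeta_t(x)$ takes values in $[0,u(k)]$, and $\sum_t(\zeta_t(x)-\zeta_t(x'))^2\le|u(x)-u(x')|$. The vectors $(\zeta_t(x))_t$ can therefore be covered by $1+\varepsilon^{-2}$ Euclidean balls of radius $\varepsilon\sqrt{u(k)}$. Symmetrization and Dudley's entropy bound give (4).

**Lemma 2.1.** *For all $n\in\mathbb N$ and $k,y\in\mathbb N_0$,*
$$\mathbb E\sup_{k\le x<k+1}\bigl|M_n^{>y}(x)-\mathbb EM_n^{>y}(x)\bigr|^2\le Cnc^k\,\bar G(\max(k,y))^2.$$

*Proof.* For $x\in[k,k+1)$, we have $M_n^{>y}(x)=\int_{s>\max(k,y)}T_s(x)\,dG(s)$, where
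$$T_s(x)=\#\{i:\tau_i+s\in(0,n],\ Z(\tau_i+s)>x\}.$$
By Minkowski's inequality, it suffices to show that $\mathbb E\sup_x|T_s(x)-\mathbb ET_s(x)|^2\le Cnc^k$ for every $s>k$.

Write $T_s=\sum_{t=1}^n\zeta_t$, where $\zeta_t$ counts the customers with $\tau_i+s$ in slot $t$. For such a customer, the interval $[\tau_i+s-x,\tau_i+s)$ contains the slots $t-j$ with $0<j<k$, and is contained in the slots $t-k-1,\dots,t$. Hence
$$\zeta_t(x)=e_tf_t(x),\qquad e_t=\prod_{0<j<k}(1-B(t-j)).$$
Here $f_t$ is nonincreasing in $x$ and is a fixed function of the arrival configurations in the slots $t-j$ with
$$j\in I:=\{0,k,k+1,\lfloor s\rfloor,\lfloor s\rfloor+1\}.$$
Moreover, $0\le f_t\le A(t-\lfloor s\rfloor)+A(t-\lfloor s\rfloor-1)$, so $\mathbb E[f_t(k)^2\mid B]\le C$.

Given the sequence $B$, the slots are independent. The graph joining $t\ne t'$ when $t-t'\in I-I$ has degree at most $20$. Thus $\{1,\dots,n\}$ splits into $21$ classes, within each of which the $\zeta_t$ are conditionally independent. By (4),
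$$\mathbb E\sup_x|T_s(x)-\mathbb E[T_s(x)\mid B]|^2\le C\sum_t\mathbb E[e_t]\le Cnc^k.$$

Next, $\mathbb E[T_s(x)\mid B]=\sum_{b\in\{0,1\}^I}\phi_b(x)X_b$ with deterministic $0\le\phi_b\le C$ and
$$X_b=\sum_{t=1}^ne_t\mathbf 1_{\{(B(t-j))_{j\in I}=b\}}.$$
Each summand of $X_b$ depends on two intervals of slots, of lengths $k+2$ and $2$. Summands at lag $d\ge0$ are therefore independent for all but $C(k+1)$ values of $d$. For those values, the covariance is at most $\mathbb E[e_te_{t+d}]\le c^{k-1+\min(d,k-1)}$. It follows that
$$\operatorname{Var}(X_b)\le Cnc^k\bigl(1+(k+1)c^k\bigr)\le Cnc^k.$$
There are at most $32$ values of $b$, which completes the proof. ∎

In particular, by (1) and Lemma 2.1,
$$\mathbb E[U_k]=\lambda(\mu_k-\mu_{k+1})\ge\lambda(1-c)\mu_k,\qquad\operatorname{Var}\bigl(\mathbb E[U_k\mid\mathcal A]\bigr)\le C\mu_k\bar G(k).\tag{5}$$

**Lemma 2.2.** *Let $W_k=\sup_{x\ge k}|N_n(x)-M_n(x)|$. For $u>0$,*
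$$\mathbb P(W_k>u\mid\mathcal A)\le4\exp\Bigl(-\min\Bigl\{\frac{u^2}{12M_n(k)},\frac u4\Bigr\}\Bigr).$$
*Furthermore, $\mathbb E\|N_n^{>y}-M_n^{>y}\|^2\le16\lambda n\bar G(y)$.*

*Proof.* We symmetrize conditionally on $\mathcal A$, using independent signs $\epsilon_i$. Given the $Y_i$, the variable $\sup_{x\ge k}|\sum_i\epsilon_i\mathbf 1_{\{Y_i>x\}}|$ is at most the maximal modulus of a simple random walk with $N_n(k)$ steps. For $0<\theta\le1/2$, Lévy's inequality therefore gives
$$\mathbb E[e^{\theta W_k}\mid\mathcal A]\le4\,\mathbb E[e^{2\theta^2N_n(k)}\mid\mathcal A]\le4\exp\bigl(M_n(k)(e^{2\theta^2}-1)\bigr)\le4e^{3\theta^2M_n(k)}.$$
The choice $\theta=\min\{u/(6M_n(k)),1/2\}$ proves the first claim. The same symmetrization and Doob's inequality bound the second moment in the second claim by $16\,\mathbb E[N_n^{>y}(0)]=16\lambda n\bar G(y)$. ∎

For the lower bounds, we need $\Lambda_{n,l}$ to be nearly attained on indices with large expected counts.

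**Lemma 2.3.** *For $K\ge1$ there is $\kappa_K>0$, depending only on $K$ and $c$, with the following property. If $\mu_l\ge K$, there are $v>0$ and a set $J\subset\{l,\dots,k_n-1\}$ of size $m\ge1$ such that*
$$v_k\ge v\ \text{ and }\ nc^{2k}v\ge Km^2\quad(k\in J),\qquad v\log(1+m)\ge\kappa_K\Lambda_{n,l}.$$

*Proof.* Let $J_0$ attain $\Lambda_{n,l}$, and put $m_0=|J_0|$, $w=\min_{J_0}v_k$ and $k^*=\max J_0$. Comparison with the singleton $\{k^*\}$ gives $v_{k^*}\log2\le w\log(1+m_0)\le wm_0\log2$. Hence $nc^{2k^*}w\ge1/m_0$. Choose $m_1$ such that $c^{1-j}\ge Kj^3$ for all $j\ge m_1$.

If $m_0\ge m_1$, let $J$ consist of the $\lceil m_0/2\rceil$ smallest elements of $J_0$, and let $v=w$. Every $k\in J$ satisfies $k\le k^*-\lfloor m_0/2\rfloor$, so $nc^{2k}v\ge c^{1-m_0}/m_0\ge Km^2$. Also $\log(1+m)\ge\frac12\log(1+m_0)$.

If $m_0<m_1$, choose $d\in\mathbb N$ with $c^{-d}\ge K$. Take $J=\{k\}$ with $k=\max(l,k^*-d)$, and $v=v_k$. Then $nc^{2k}v=\mu_k\ge K$ and $v\ge c^dw\ge c^d\Lambda_{n,l}/\log(1+m_1)$. ∎

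## 3. The Order of the Uniform Error

We prove both bounds on half-lines $\{x\ge l\}$, since Section 4 needs them in this form.

### 3.1. The Upper Bound

**Theorem 3.1.** *For $\eta>0$ there are $R$ and $n_0$, depending only on $\eta$ and the arrival law, such that for all $G$, $n\ge n_0$ and $l<k_n$,*
$$\mathbb P\Bigl(\sup_{x\ge l}|\widehat G_n(x)-G(x)|>R\sqrt{\Lambda_{n,l}/n}\Bigr)\le\eta.$$

*Proof.* All $O_P$ terms in this proof are uniform in $G$ and $l$. Put $\Lambda=\Lambda_{n,l}$ and $V=\max_{l\le k<k_n}v_k\le\Lambda/\log2$. In the first three steps we show that
$$\Delta_n(x):=\frac{N_n(x)}{\lambda nc^x}-\bar G(x)$$
satisfies $\sup_{x\ge l}|\Delta_n(x)|=O_P(\sqrt{\Lambda/n})$.

**Step 1:** Consider $x\ge k_n$. By (1), $\mathbb P(N_n(k_n+d)>0)\le\lambda c^d$, which is small for a large fixed $d$. Outside this event,
$$\sup_{x\ge k_n}|\Delta_n(x)|\le\bar G(k_n)+\frac{N_n(k_n)}{\lambda nc^{k_n+d}}.$$
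By (3), the right-hand side has mean at most $(1+c^{-d})\sqrt{V/(cn)}$.

**Step 2:** For $l\le x<k_n$, write $\lambda nc^x\Delta_n=(M_n-\mathbb EM_n)+(N_n-M_n)$. Lemma 2.1 gives
$$\mathbb E\sup_{l\le x<k_n}\Bigl|\frac{M_n(x)-\mathbb EM_n(x)}{\lambda nc^x}\Bigr|^2\le\frac Cn\sum_{k=l}^{k_n-1}c^{-k}\bar G(k)^2\le\frac Cn\sum_{k\ge0}\min(c^{-k},V^2c^k)\le\frac{CV}n.$$
The last inequality follows by splitting the sum according to whether $c^{-k}\le V$.

**Step 3:** Let $K>\lambda$. By Lemma 2.1, Chebyshev's inequality and (3), we have $M_n(k)\le K\mu_k$ for all $k<k_n$, except with probability at most
$$\frac C{(K-\lambda)^2}\sum_{k<k_n}\frac1{\mu_k}\le\frac C{(K-\lambda)^2}.$$
Put $u_k=Rc^k\sqrt{n\Lambda}=R\sqrt{\mu_k\Lambda/v_k}$. The $j$-th largest of $v_l,\dots,v_{k_n-1}$ is at most $\Lambda/\log(1+j)$. Outside the exceptional event, Lemma 2.2 and (3) thus yield
$$\sum_{k=l}^{k_n-1}\mathbb P(W_k>u_k\mid\mathcal A)\le4\sum_{j\ge1}(1+j)^{-R^2/(12K)}+4\sum_{j\ge0}\exp(-Rc^{-j/2}/5).$$
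This tends to $0$ as $R\to\infty$. Hence $\max_{l\le k<k_n}W_k/(\lambda nc^{k+1})=O_P(\sqrt{\Lambda/n})$, which proves the claim about $\Delta_n$.

**Step 4:** With $Q_n(x)=(c/\hat c_n)^x\lambda n/N_n(0)$, we have
$$G-\widehat G_n=Q_n\Delta_n+(Q_n-1)\bar G.\tag{6}$$
Let $L_n=\lceil2\log n/\log(1/c)\rceil$, so that $k_n\le L_n$ for $n\ge2$. With probability at least $1-\lambda/n$, we have $N_n(L_n)=0$, and then $G-\widehat G_n=\Delta_n$ on $\{x\ge L_n\}$.

Both $\hat c_n-c$ and $\Delta_n(0)$ are $O_P(n^{-1/2})$, the latter by Lemmas 2.1 and 2.2. Therefore, uniformly for $x\le L_n$,
$$Q_n(x)-1=-x\,\frac{\hat c_n-c}c-\Delta_n(0)+O_P\Bigl(\frac{\log^2n}n\Bigr)=(1+x)\,O_P(n^{-1/2}).\tag{7}$$
By (6), it remains to show that $(1+x)\bar G(x)\le C\sqrt V$ for $l\le x\le L_n$. For $k=\lfloor x\rfloor<k_n$, this follows from $\bar G(k)\le\sqrt{\bar G(k)}=c^{k/2}\sqrt{v_k}$. For $k_n\le x\le L_n$, it follows from (3). ∎

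### 3.2. The Lower Bound

**Theorem 3.2.** *For $\eta\in(0,1)$ there is $\kappa>0$, depending only on $\eta$ and the arrival law, with the following property. If $G$ has unbounded support and $l\in\mathbb N$ satisfies $G(l)\ge1/2$, then*
$$\limsup_{n\to\infty}\mathbb P\Bigl(\sup_{x\ge l}|\widehat G_n(x)-G(x)|\le\kappa\sqrt{\Lambda_{n,l}/n}\Bigr)\le\eta.$$

*Proof.* The constants $K\ge1$ and $\gamma>0$ are chosen below. For large $n$ we have $\mu_l\ge K$, so Lemma 2.3 provides $J$, $m$ and $v$. Put
$$h=\gamma\sqrt{v\log(1+m)/n}\ \ge\ \gamma\sqrt{\kappa_K\Lambda_{n,l}/n}.$$
Since $\Lambda_{n,l}\ge v_l\log2>0$, the sequence $h\sqrt n$ is bounded away from $0$.

**Step 1:** We reduce the problem to the counts $U_k$. The number $N_n(0)$ equals the number of arrivals in $(0,n]$, plus the number of earlier customers who leave in $(0,n]$, minus the number of arrivals in $(0,n]$ who leave after $n$. Given $\mathcal A$, the last two terms are sums of independent indicators over disjoint sets of customers. Each has expectation at most $\lambda\sum_{j=0}^{n-1}\bar G(j)=o(n)$. Hence $N_n(0)-M_n(0)=o_P(\sqrt n)=o_P(hn)$.

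Suppose that $\sup_{x\ge l}|\widehat G_n(x)-G(x)|\le h$. Outside an event of probability $o(1)$, for all integers $l\le k\le k_n$,
$$|N_n(k)-\hat c_n^kM_n(0)\bar G(k)|\le\hat c_n^k\bigl(hN_n(0)+|N_n(0)-M_n(0)|\bigr)\le2\lambda hnc^k.$$
Here we used $k_n\le L_n=O(\log n)$. Taking differences, we find $\mathcal A$-measurable variables $b_k$ with
$$|U_k-b_k|\le4\lambda hnc^k\le4\lambda\gamma\sqrt{\mu_k\log(1+m)},\qquad k\in J.\tag{8}$$

**Step 2:** Given $\mathcal A$, the count $U_k$ is a sum of independent indicators with success probabilities at most $\bar G(k)\le1/2$. Its conditional variance $\sigma_k^2$ is thus at least $\mathbb E[U_k\mid\mathcal A]/2$. Put $\beta=\lambda(1-c)/4$. By (5), the $\mathcal A$-measurable event
$$\Omega=\{\sigma_k^2\ge\beta\mu_k\text{ for all }k\in J\}$$
has probability at least $1-C\sum_{k\in J}\mu_k^{-1}\ge1-C/K$.

By the Berry–Esseen theorem, on $\Omega$ the conditional cdf of the standardized $U_k$ differs from the normal cdf $\Phi$ by at most $1/\sigma_k\le1/(m\sqrt{\beta K})$. Fix $K$ such that $C/K+2/\sqrt{\beta K}\le\eta/2$.

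**Step 3:** Put $\gamma'=4\lambda\gamma/\sqrt\beta$ and $z=\gamma'\sqrt{\log(1+m)}$, and require $\gamma'\le1$. On $\Omega$, the event (8) implies $|U_k-b_k|\le z\sigma_k$ for all $k\in J$. Let $\pi$ be the conditional probability of the latter event. Considering a single index gives
$$\pi\le z+2/\sqrt{\beta K}.\tag{9}$$

For large $m$ we use all indices. Given $\mathcal A$, the $U_k$ are occupancy numbers of independently placed balls. They are therefore negatively associated, so their joint lower and upper orthant probabilities are at most the products of the marginal ones [10].

For at least half of the indices, $b_k$ lies on the same side of $\mathbb E[U_k\mid\mathcal A]$. Suppose it lies below, the other case being symmetric. For these indices the event forces $U_k\le\mathbb E[U_k\mid\mathcal A]+z\sigma_k$. Hence
$$\pi\le\Bigl(\Phi(z)+\frac1m\Bigr)^{m/2}\le\exp\Bigl(\frac12-\frac m2\bigl[1-\Phi\bigl(\sqrt{\log(1+m)}\bigr)\bigr]\Bigr).$$
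The right-hand side tends to $0$ as $m\to\infty$, so it is at most $\eta/2$ for $m\ge m_2(\eta)$.

Choose $\gamma$ so small that $\gamma'\sqrt{\log(1+m_2)}\le\eta/2$, and use (9) for $m<m_2$. In both cases, (8) has probability at most $\eta$. The theorem follows with $\kappa=\gamma\sqrt{\kappa_K}$. ∎

*Proof of Theorem 1.2.* The upper bound is Theorem 3.1 with $l=0$.

For the lower bound, fix $l$ with $G(l)\ge1/2$. A set $J$ with $|J|\ge2l$ has at least half of its elements in $[l,\infty)$. A set that meets $[0,l)$ has $\min_Jv_k\le c^{-l}$. Therefore
$$\Lambda_{n,0}\le2\Lambda_{n,l}+c^{-l}\log(1+2l).$$
Since $\Lambda_{n,l}\ge v_l\log2$ for large $n$, we get $\Lambda_{n,0}=O(\Lambda_{n,l})$, and Theorem 3.2 applies. ∎

## 4. Proof of the Criterion for the Functional Central Limit Theorem

### 4.1. Convergence of $\widehat H_n$

Fix $y\in\mathbb N$ and write $N_n-N_n^{>y}=\sum_{t=1}^n\zeta_t$, where $\zeta_t$ is the contribution of the departures in slot $t$. Because $Z(\tau_i+S_i)\le S_i\le y$ for these customers, $\zeta_t$ is determined by the arrivals and service times of the slots $t-y,\dots,t$. The $\zeta_t$ thus form a stationary $y$-dependent sequence of nonnegative nonincreasing processes with $\mathbb E[\zeta_t(0)^2]<\infty$.

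By the central limit theorem for $y$-dependent sequences, the finite-dimensional distributions of $n^{-1/2}\sum_t(\zeta_t-\mathbb E\zeta_t)$ are asymptotically normal, jointly with $\sqrt n(\hat c_n-c)$.

For asymptotic tightness, split the sum into $y+1$ sums of i.i.d. processes. The bounded monotone function $u(x)=\mathbb E[\zeta_1(0)\zeta_1(x)]$ satisfies
$$\mathbb E(\zeta_1(x)-\zeta_1(x'))^2\le|u(x)-u(x')|.$$
By monotonicity of $\zeta_1$, the $L^2$ bracketing numbers are $O(\varepsilon^{-2})$. The bracketing central limit theorem [15, Theorem 2.5.6], which requires a finite bracketing entropy integral, thus applies to each of the $y+1$ sums.

Lemmas 2.1 and 2.2 give
$$\sup_n\ n^{-1}\,\mathbb E\|N_n^{>y}-\mathbb EN_n^{>y}\|^2\le C\bar G(y),$$
which tends to $0$ as $y\to\infty$. Hence $n^{-1/2}(N_n-\mathbb EN_n)$ and $\sqrt n(\hat c_n-c)$ converge jointly in $\ell^\infty(\mathbb T)\times\mathbb R$ to a tight centered Gaussian limit. Slutsky's lemma yields the assertion on $\widehat H_n$.

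By (6) and (7), uniformly on bounded sets,
$$G(x)-\widehat G_n(x)=\Delta_n(x)-\bar G(x)\Bigl(\Delta_n(0)+x\,\frac{\hat c_n-c}c\Bigr)+o_P(n^{-1/2}).$$
This proves part a) of Theorem 1.1.

### 4.2. The Tail Condition

Given part a), convergence to a tight limit in $\ell^\infty(\mathbb T)$ is equivalent to
$$\lim_{l\to\infty}\limsup_{n\to\infty}\mathbb P\Bigl(\sqrt n\sup_{x\ge l}|\widehat G_n(x)-G(x)|>\varepsilon\Bigr)=0\quad\text{for all }\varepsilon>0.\tag{10}$$
Sufficiency follows by truncation at $l$. For necessity, note that all paths lie in the closed subspace of functions vanishing at infinity. The limit then lies there too, and the portmanteau theorem gives (10).

If $G$ has bounded support, then $\widehat G_n=G=1$ beyond the support, and both (2) and (10) hold.

Otherwise $k_n\to\infty$, and $\Lambda_{n,l}$ increases to a limit $\Lambda_{\infty,l}\in(0,\infty]$, which is nonincreasing in $l$. The constants in Theorems 3.1 and 3.2 do not depend on $l$. So (10) holds if and only if $\Lambda_{\infty,l}\to0$. We show that this is equivalent to (2).

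If $\Lambda_{\infty,l}\le\varepsilon/2$, then the $j$-th largest among any finitely many $v_k$ with $k\ge l$ is at most $\varepsilon/(2\log(1+j))$. Hence
$$\sum_{k\ge l}e^{-\varepsilon/v_k}\le\sum_{j\ge1}(1+j)^{-2}<\infty.$$
Conversely, under (2), for each $\varepsilon>0$ there is $l$ with $\sum_{k\ge l}e^{-\varepsilon/v_k}\le1/2$. For a finite nonempty $J\subset[l,\infty)$ with $v=\min_Jv_k$, this gives $|J|e^{-\varepsilon/v}\le1/2$. Thus $v\log(1+|J|)\le v\log(2|J|)\le\varepsilon$, that is, $\Lambda_{\infty,l}\le\varepsilon$. This proves part b).

### 4.3. The Moment Condition

Assume the hypotheses of part c), and let $g_j$ be the probability masses of $G$. Put
$$\Xi_n=N_n(1)-\hat c_n\bar G(1)N_n(0).$$
If $\hat c_nN_n(0)=0$, the error at $1$ equals $\bar G(1)>0$. Otherwise it equals $|\Xi_n|/(\hat c_nN_n(0))$. Since $\mathbb E[N_n(0)]=\lambda n$, it suffices to show that $|\Xi_n|/\sqrt n\to\infty$ in probability.

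Fix a large $K$ and let $\Gamma=\{1\le t\le n:1\le A(t)\le K\}$. Condition on $\Gamma$ and on the batches and service times of all slots outside $\Gamma$. This determines $Z(\cdot)$ and $\hat c_n$. Then $\Xi_n$ is a constant plus independent contributions of the slots $t\in\Gamma$, each bounded by $K$ in modulus.

The contribution of slot $t$ has variance at least $s_K^2w_{n,t}^2$. Here $s_K^2=\operatorname{Var}(A(0)\mid1\le A(0)\le K)$, and $w_{n,t}$ is the mean contribution of one customer of that slot. We have
$$|w_{n,t}-w_t|\le\bar G(n-t)+|\hat c_n-c|,\qquad w_t:=\sum_{j\ge2}g_j\bigl(\mathbf 1_{\{A(t+j-1)=0\}}-c\bigr).$$
Since $w_t$ is independent of $A(t)$, the ergodic theorem yields, almost surely,
$$\frac1n\sum_{t\in\Gamma}w_{n,t}^2\to\omega_K:=\mathbb P(1\le A(0)\le K)\,c(1-c)\sum_{j\ge2}g_j^2>0.$$
By the Berry–Esseen theorem, $\limsup_n\mathbb P(|\Xi_n|\le R\sqrt n)\le R/(s_K\sqrt{\omega_K})$ for every $R$. As $K\to\infty$, the number $\omega_K$ is nondecreasing and $s_K\to\infty$. This completes the proof of Theorem 1.1. ∎

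## 5. Lower Bounds for Arbitrary Estimators

We now work in (D). We write $d_{TV}$ for total variation distance and $\operatorname{Poi}(u)$ for the product of Poisson laws with means $u_k$. Pinsker's inequality and the bound $a\log(a/b)-a+b\le(a-b)^2/b$ give
$$d_{TV}(\operatorname{Poi}(u'),\operatorname{Poi}(u))^2\le\sum_k\frac{(u_k'-u_k)^2}{u_k},\tag{11}$$
where $0/0=0$.

### 5.1. A Poisson Approximation

If the mean service time is close to one, the counts $U_k$, $k\ge1$, are nearly independent Poisson variables and nearly independent of the arrivals. This holds uniformly in $n$. The first half of the following proof is a multivariate Poisson approximation of the kind obtained by Roos [12]. We derive it by the Charlier–Parseval method, for which see [16].

**Lemma 5.1.** *Let $G$ have finite support, and put $\theta=\sum_{k\ge1}\bar G(k)$ and $u_k=\mathbb E[U_k]$ for $k\ge1$. For all $n$,*
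$$\mathbb E\,d_{TV}\bigl(\mathcal L((U_k)_{k\ge1}\mid\mathcal A),\operatorname{Poi}(u)\bigr)\le C\sqrt\theta,\qquad\mathbb P\Bigl(N_n(0)\ne\sum_{t=0}^{n-1}A(t)\Bigr)\le2\lambda\theta.$$

*Proof.* The event in the second bound requires a customer with $\tau_i<0<\tau_i+S_i$ or $\tau_i<n<\tau_i+S_i$. The expected number of each kind is $\lambda\theta$.

For the first bound we may assume $\theta\le1/2$. Condition on $\mathcal A$, and put
$$p_{ik}=\mathbb P(Y_i=k+1\mid\mathcal A)\le\bar G(k),\qquad\hat u_k=\sum_ip_{ik}.$$
Only finitely many $p_{ik}$ are nonzero, and we omit the coordinates with $\hat u_k=0$. Let $f$ be the density of the conditional law of $U$ with respect to $\operatorname{Poi}(\hat u)$.

The Charlier polynomials are defined by
$$\sum_\alpha P_\alpha(x)y^\alpha=\prod_k(1+y_k)^{x_k}e^{-\hat u_ky_k}.$$
They form an orthogonal basis of $L^2(\operatorname{Poi}(\hat u))$, with squared norms $\hat u^\alpha/\alpha!$. The coefficients $a_\alpha=\mathbb E[P_\alpha(U)\mid\mathcal A]$ satisfy
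$$\sum_\alpha a_\alpha y^\alpha=\prod_i(1+w_i)e^{-w_i},\qquad w_i=\sum_kp_{ik}y_k.$$
Substitute $y_k=\xi_k/\sqrt{\hat u_k}$, where the $\xi_k$ are independent standard complex Gaussian variables. The monomials $\xi^\alpha$ are orthogonal with squared norms $\alpha!$. Parseval's identity and the inequality $|(1+w)e^{-w}|^2\le e^{|w|^2}$ therefore give
$$\int f^2\,d\operatorname{Poi}(\hat u)=\sum_\alpha\frac{a_\alpha^2\,\alpha!}{\hat u^\alpha}=\mathbb E_\xi\Bigl|\prod_i(1+w_i)e^{-w_i}\Bigr|^2\le\mathbb E_\xi\exp\Bigl(\sum_i|w_i|^2\Bigr).$$
The exponent is a nonnegative Hermitian form in $\xi$. Its eigenvalues $\nu_j$ have sum $\sum_{i,k}p_{ik}^2/\hat u_k\le\theta$. The last expectation is thus $\prod_j(1-\nu_j)^{-1}\le(1-\theta)^{-1}$. Consequently, the conditional law of $U$ is within $\sqrt\theta$ of $\operatorname{Poi}(\hat u)$ in total variation.

Finally, (5) gives $\mathbb E\sum_{k\ge1}(\hat u_k-u_k)^2/u_k\le C\theta$, and (11) completes the proof. ∎

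### 5.2. Proof of Theorem 1.3

**Step 1:** We construct the hypotheses. For large $n$, Lemma 2.3 applies to $F$ with $l=K=1$. Keep only the larger parity class of the resulting set. This gives $v>0$ and a set $J\subset\mathbb N$ of size $m$, without neighboring elements, such that
$$vc^k\le\bar F(k),\quad nc^{2k}v\ge m^2\quad(k\in J),\qquad v\log(1+m)\ge\tfrac12\kappa_1n\rho_n(F)^2.$$
Let $0<\delta\le1-c$ be so small that $\alpha:=2\lambda\delta/(1-c)\le1$. Let $G^0$ have mass $\delta vc^k$ at $k+1$ for each $k\in J$, and the remaining mass at $1$. For $x\ge1$,
$$\bar G^0(x)=\delta v\sum_{k\in J,\,k\ge x}c^k\le\frac\delta{1-c}\bar F(x).$$
Put $h=\delta\sqrt{v\log(1+m)/n}$. For $k\in J$ we have $h\le\delta vc^k$, so we can obtain a distribution $G^k$ from $G^0$ by moving mass $h$ from $k+1$ to $k$.

Then $\|G^k-G^0\|=h$, and all these distributions belong to $\mathcal C(F)$. For each of them, the quantity $\theta$ of Lemma 5.1 is at most
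$$\theta_0:=\frac\delta{1-c}\sum_{x\ge1}\bar F(x).$$

**Step 2:** Let $\Pi^0$ and $\Pi^k$ be the corresponding Poisson laws of Lemma 5.1. The functions $G^k$ and $G^0$ differ only at $k$. By (5), the Poisson means differ only in coordinate $k$ and, if $k\ge2$, in coordinate $k-1$. In each of these, the difference has modulus $\lambda nc^kh$, and the mean under $G^0$ is at least $\lambda(1-c)n\delta vc^{2k}$.

For Poisson laws, the second moment of the likelihood ratio is the exponential of the sum in (11). Hence
$$\int\Bigl(\frac{d\Pi^k}{d\Pi^0}\Bigr)^2d\Pi^0\le\exp\Bigl(\frac{2\lambda nh^2}{(1-c)\delta v}\Bigr)=(1+m)^\alpha.$$
For different $k\in J$, the likelihood ratios depend on disjoint coordinates, so they are independent under $\Pi^0$. It follows that
$$\chi^2\Bigl(\frac1m\sum_{k\in J}\Pi^k,\ \Pi^0\Bigr)\le\frac{(1+m)^\alpha-1}m\le\alpha.$$

**Step 3:** For $x\ge1$ we have $N_n(x)=\sum_{k\ge x}U_k$. By Lemma 5.1, the observation $(A,N_n)$ thus coincides with a fixed function of $(A,(U_k)_{k\ge1})$, except with probability at most $2\lambda\theta_0$. The law of $A$ is the same under all hypotheses.

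By Lemma 5.1 and Step 2, the law of the observation under $G^0$ is therefore within $C(\sqrt{\theta_0}+\theta_0)+\sqrt\alpha$, in total variation, of the average of its laws under the $G^k$. Choose $\delta$, independently of $n$, such that this is at most $1/3$.

An estimate at distance less than $h/2$ from $G^0$ is at distance more than $h/2$ from every $G^k$. Hence every $T_n$ satisfies
$$\mathbb P_{G^0}(\|T_n-G^0\|\ge h/2)+\frac1m\sum_{k\in J}\mathbb P_{G^k}(\|T_n-G^k\|\ge h/2)\ge\frac23.$$
Since $h\ge\delta\sqrt{\kappa_1/2}\,\rho_n(F)$, the theorem follows. ∎

**Remark.** The argument of Section 4.2 also shows that $\sqrt n\rho_n(F)$ is bounded if and only if the series in (2), formed with $F$, converges for *some* $\varepsilon>0$. In the setting of Theorem 1.3, this is therefore the exact condition for uniform root-$n$ estimation over $\mathcal C(F)$ from the histogram of differences.

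### 5.3. Proof of Theorem 1.4

*Part a).* Let $L=\lceil16\log n/(1-c)\rceil$. For large $n$ we have $r\le(1-c)L/2$. Chernoff's bound then shows that $Z^r(t)\le L$ for all $1\le t\le n$, with probability at least $1-1/n$.

Let $P(t)=\mathbf Z(t)$ if $Z^r(t)\le L$, and let $P(t)$ be an extra symbol otherwise. Then $P(t)$ is a function of $B(t-L),\dots,B(t-1)$. Put
$$K=\Bigl(\binom Lr+1\Bigr)^2,\qquad\varepsilon=\min\Bigl\{(L+2)^{-p},\frac1{KL^2}\Bigr\}.$$
Since $\binom Lr\le(eL/r)^r$ and $r=o(L)$, we have $\varepsilon=n^{-o(1)}$. For fixed $r$, we have $\varepsilon\asymp(\log n)^{-\max(p,2r+2)}$.

For $s\in\{L+1,L+2\}$, let $G^s$ have mass $1-\varepsilon$ at $1$ and mass $\varepsilon$ at $s$. These two distributions lie in $\mathcal C(F)$ and are at distance $\varepsilon$.

Under $G^s$, assign the type $a=(a_1,a_2)=(P(t+1),P(t+s))$ to each customer arriving at $t\in\{0,\dots,n-1\}$. There are at most $K$ types. Let $V_a$ be the number of customers of type $a$, and let $X_a$ be the number of these with service time $s$.

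Except with probability at most $1/n+2\lambda(L+1)\varepsilon$, the extra symbol does not occur at times $1,\dots,n$, and no customer with service time $s$ arrives in $[1-s,-1]$ or $[n+1-s,n-1]$. In that case
$$N_n^r(z)=\sum_{t=0}^{n-1}A(t)\mathbf 1_{\{P(t+1)=z\}}+\sum_aX_a\bigl(\mathbf 1_{\{a_2=z\}}-\mathbf 1_{\{a_1=z\}}\bigr).$$
This is the same function of $(A,X)$ for both values of $s$. It remains to compare the two laws of $(A,X)$.

The pair $(A(t),P(t+1))$ and the variable $P(t+s)$ depend on disjoint slots. Hence $\nu_a=\mathbb E[V_a]$ does not depend on $s$. Let $\chi_t$ be the indicator that $(P(t+1),P(t+s))=a$. The summands of $V_a=\sum_tA(t)\chi_t$ are $2L$-dependent. Since $\chi_t$ is a function of $B$,
$$\mathbb E[A(t)^2\chi_t]=\frac{\mathbb E[A(0)^2]}\lambda\,\mathbb E[A(t)\chi_t].$$
Thus $\operatorname{Var}(V_a)\le CL\nu_a$.

Given $\mathcal A$, the $X_a$ are independent and binomial with parameters $(V_a,\varepsilon)$. A binomial law with success probability $\varepsilon$ is within $\varepsilon$, in total variation, of the Poisson law with the same mean [1]. Together with (11), this gives
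$$\mathbb E\,d_{TV}\bigl(\mathcal L(X\mid\mathcal A),\operatorname{Poi}(\varepsilon\nu)\bigr)\le K\varepsilon+C\sqrt{KL\varepsilon}\to0.$$
The total variation distance between the two laws of the observation therefore tends to $0$. Part a) follows with $\varepsilon_n=\varepsilon/2$.

*Part b).* We use the absence of long repeats in a random string, an idea familiar from sequence reconstruction [6]. If $\mathbf Z(t)=\mathbf Z(t')$ with $t<t'$, then $B(t'-j)=B(t-j)$ for $1\le j\le r$. Revealing $B$ in increasing order of time shows that this has probability at most $c_*^r\le n^{-3}$.

With probability at least $1-1/n$, the vectors $\mathbf Z(1),\dots,\mathbf Z(n)$ are thus distinct. On this event, the departures are recovered as $D(t)=N_n^r(\mathbf Z(t))$.

A cross-moment estimator, in the spirit of [3, 9], now suffices. Put
$$\tilde g_j=1-\frac1{\lambda cn}\sum_{t=1}^nD(t)\mathbf 1_{\{A(t-j)=0\}}.$$
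Given $\mathcal A$, the sum is a sum of independent indicators over customers, so its conditional variance has expectation at most $\lambda n$. Its conditional mean is
$$\sum_{s\ge1}g_s\sum_{t=1}^nA(t-s)\mathbf 1_{\{A(t-j)=0\}},$$
with expectation $\lambda cn(1-g_j)$. In each inner sum, a term is correlated with at most two others, so that sum has variance at most $3n\mathbb E[A(0)^2]$. Hence $\mathbb E|\tilde g_j-g_j|\le C/\sqrt n$, uniformly in $j$ and $G$.

Let $T_n(x)=\sum_{j\le x}\tilde g_j$ for $x\le y$, and $T_n(x)=1$ for $x>y$. For $G\in\mathcal C(F)$,
$$\mathbb E\|T_n-G\|\le Cy/\sqrt n+y^{-p}.$$
The choice $y=\lceil n^{1/(2p+2)}\rceil$ proves part b). ∎

**Remark.** The exponent in part b) is not claimed to be optimal. That part shows that the logarithmic rates in the lower bounds are caused by reducing the data to a histogram of few differences, since the unmatched arrival and departure counts themselves allow a polynomial rate.
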